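# Minimax Sample Sizes for the Random Intercept Cross-Lagged Panel Model: Identification Margin, Trait Variance, and Number of Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao (2026b) characterized global identification of the Gaussian random intercept cross-lagged panel model (RI-CLPM) with wave-specific parameters by a rank condition. We determine, up to constant factors, how many individuals are needed to estimate the transition matrices when that condition holds. We fix the number of waves and a sufficiently wide range for the eigenvalues of the within-person covariance. The number of variables $p\ge2$ and the bound $\tau\ge1$ on the trait variance are arbitrary.

The rank condition is equivalent to positivity of an explicit margin. When this margin is at least $a\in(0,1]$, the minimax sample size for a fixed small spectral-norm error has order $p(\tau a^{-2}+a^{-4})$ with three waves and $p\tau a^{-4}$ with four or more. Under a stronger margin condition on every wave, five is the least number of waves for which the sample size stays bounded as $\tau$ grows. With three or four waves, the factor $\tau$ is unavoidable near every stationary model, provided the parameters remain free across waves. The lower bounds come from explicit examples, and a minimum-distance estimator attains the minimax rates.

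## 1. Introduction

Researchers use the RI-CLPM to estimate lagged associations after removing stable differences between people (Hamaker et al., 2015). Neither the stable component nor the within-person process is observed, so the data must separate them. Cao (2026b) gave a necessary and sufficient condition for this separation in the population. It can hold with three waves, and it does not involve the random intercept covariance. We ask how far it can be strengthened to a guarantee for finite samples.

Existing work on sample size evaluates particular populations, by simulation (Mulder, 2023) or through the Fisher information of a bivariate time-invariant model (Cao, 2026a). Simulations show that power is low when the intraclass correlation is high and waves are few (Dang & Ma, 2026). To our knowledge, no earlier work gives matching upper and lower bounds over all estimators for this model.

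First, we show that the rank condition holds exactly when the block row sums of the within-person precision retain full rank after any two adjacent waves are deleted. This yields a margin of identification and a bound on how strongly covariance errors are amplified. Second, we construct identified models that have different transitions and nearly equal distributions. In the main example, which is bivariate, the costs of a small margin and a large trait variance multiply. Third, we show that these bounds match. Theorem 3 gives the minimax risk jointly in the sample size, dimension, margin, and trait variance, for each fixed number of waves and a fixed, sufficiently wide eigenvalue range. All results concern complete Gaussian trajectories with parameters free across waves.

## 2. The Random Intercept Cross-Lagged Panel Model

### 2.1 Observations and Within-Person Precision

We observe $N$ independent individuals on $p$ variables at $T\ge3$ waves:

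$$
y_{it}=\mu_t+\eta_i+w_{it},\qquad w_{it}=F_tw_{i,t-1}+\varepsilon_{it}\quad(t\ge2).
$$

The inputs $\eta_i,w_{i1},\varepsilon_{i2},\dots,\varepsilon_{iT}$ are independent centered Gaussian vectors with positive definite covariances $\Omega,\Gamma,\Psi_2,\dots,\Psi_T$. Put $E=\mathbf 1_T\otimes I_p$ and $E_t=e_t\otimes I_p$. If $K$ is the covariance of the stacked within-person process, a trajectory has covariance

$$
\Sigma=K+E\Omega E^\top .
$$

Write $Q=K^{-1}$, $Z=QE$, and $\Lambda=E^\top QE$. The $p\times p$ blocks $Z_t$ of $Z$ are the block row sums of $Q$. Waves $s$ and $t$ are *nonadjacent* if $|s-t|\ge2$.

We use three results of Cao (2026b, Section 3). First, the within-person parameters correspond bijectively to positive definite block-tridiagonal matrices $Q$, with

$$
F_t=K_{t,t-1}K_{t-1,t-1}^{-1},\qquad Q_{TT}=\Psi_T^{-1},\qquad Q_{T,T-1}=-Q_{TT}F_T. \tag{1}
$$

We therefore take $\theta=(Q,\Omega)$ as the parameter. Second, for $2\le t<T$,

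$$
\begin{aligned}
Z_t&=\Psi_t^{-1}(I-F_t)-F_{t+1}^\top\Psi_{t+1}^{-1}(I-F_{t+1}),\\
Z_T&=\Psi_T^{-1}(I-F_T).
\end{aligned}\tag{2}
$$

Third, $\theta$ is globally identified if and only if $H=0$ is the only symmetric solution of

$$
Z_sHZ_t^\top=0\quad\text{for all nonadjacent }s,t. \tag{3}
$$

### 2.2 Margins and Parameter Classes

Let $\|\cdot\|$ be the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Define the *deletion margin* $\delta$ and the *wave margin* $\gamma$ by

$$
\delta(Q)^2=\min_{1\le t<T}\lambda_{\min}\Bigl(\sum_{s\ne t,t+1}Z_s^\top Z_s\Bigr),\qquad
\gamma(Q)=\min_{1\le t\le T}\sigma_{\min}(Z_t).
$$

Thus $\gamma\le\delta$. Every stationary model has $\gamma>0$. Indeed, (2) gives the nonsingular blocks $Z_T=\Psi^{-1}(I-F)$ and $Z_t=(I-F)^\top\Psi^{-1}(I-F)$ for $1<t<T$. The block $Z_1$ is the last block of the time-reversed process, whose transition matrix is $\Gamma F^\top\Gamma^{-1}$.

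Fix $\kappa\ge1$, and let $\mathcal Q$ consist of the symmetric block-tridiagonal matrices with eigenvalues in $[1/\kappa,\kappa]$. By (1), each $F_t$ is Lipschitz on $\mathcal Q$ with a constant depending only on $\kappa$. For $0<a\le1\le\tau$, define

$$
\begin{aligned}
\Theta_\delta&=\{(Q,\Omega):Q\in\mathcal Q,\ \delta(Q)\ge a,\ 0\prec\Omega\preceq\tau I\},\\
\Theta_\gamma&=\{(Q,\Omega):Q\in\mathcal Q,\ \gamma(Q)\ge a,\ 0\prec\Omega\preceq\tau I\}.
\end{aligned}
$$

Assign to each class the *cost* $m\ge1$ in the following table. We will show that $pm$ is the order of the required sample size.

| Class | $T=3$ | $T=4$ | $T\ge5$ |
|---|---|---|---|
| $\Theta_\delta$ | $a^{-2}\max(\tau,a^{-2})$ | $\tau a^{-4}$ | $\tau a^{-4}$ |
| $\Theta_\gamma$ | $a^{-2}\max(\tau,a^{-2})$ | $\tau a^{-2}$ | $a^{-2}\min(\tau,a^{-2})$ |

Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only on $T$ and $\kappa$.

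### 2.3 Person Averages and Contrasts

Define

$$
G=Z\Lambda^{-1},\qquad R=Q-Z\Lambda^{-1}Z^\top,\qquad V=\Omega+\Lambda^{-1}.
$$

Then $E^\top G=I$ and $RE=0$, and the Woodbury identity gives

$$
\Sigma^{-1}=R+GV^{-1}G^\top. \tag{4}
$$

Let the columns of $D$ be an orthonormal basis for the orthogonal complement of the columns of $E$. Write a centered trajectory as $y=E\bar y+Dx$, where $\bar y$ is the person average and $x$ is the vector of contrasts between waves. By (4),

$$
y^\top\Sigma^{-1}y=x^\top D^\top RDx+(\bar y+G^\top Dx)^\top V^{-1}(\bar y+G^\top Dx).
$$

Hence $x$ has precision $D^\top RD$, and $\bar y\mid x\sim\mathcal N(-G^\top Dx,V)$. The covariance of $x$ also equals $D^\top KD$, whose eigenvalues lie in $[1/\kappa,\kappa]$ when $Q\in\mathcal Q$.

Primes will denote quantities belonging to a second model. Suppose the two models have equal means, $Q,Q'\in\mathcal Q$, and $V=V'\succeq\tau I$. The chain rule bounds the Kullback–Leibler divergence for one trajectory by

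$$
\mathrm{KL}(\theta',\theta)\le\frac{\kappa^2}{4}\|R'-R\|_F^2+\frac{\kappa}{2\tau}\|G'-G\|_F^2. \tag{5}
$$

The first term follows from a second-order expansion of the log determinant. The second comes from the difference of the conditional means.

We will also use this decomposition in reverse. Let $R_*$ be symmetric with $R_*E=0$, and let $U$ be $Tp\times p$ with $E^\top U$ nonsingular. Direct substitution shows that

$$
Q=R_*+UU^\top\quad\Longrightarrow\quad R=R_*,\qquad G=U(E^\top U)^{-1}. \tag{6}
$$

## 3. Identification

### 3.1 Perturbations That Nearly Preserve the Covariance

For two parameters, $B=Q'-Q$ is symmetric and block tridiagonal. Since $B=Q(K-K')Q'$,

$$
B=Q(\Sigma-\Sigma')Q'+Z(\Omega'-\Omega)Z'^\top. \tag{7}
$$

Suppose both parameters belong to one of the two classes and

$$
\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|\le\epsilon\le\tfrac12. \tag{8}
$$

If $X^\top Z=0$, then $X^\top Q\Sigma QX=X^\top QX$, so $\|\Sigma^{1/2}QX\|\le\sqrt\kappa\,\|X\|$. Because $\|\Sigma\|\le\kappa+T\tau$, (7) gives

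$$
\|X^\top B\|\le C\sqrt\tau\,\epsilon\,\|X\|\qquad\text{if }X^\top Z=0. \tag{9}
$$

Also $\Sigma\preceq2\Sigma'$, so $Y^\top Z'=0$ implies $\|\Sigma^{1/2}Q'Y\|\le\sqrt{2\kappa}\,\|Y\|$. This yields a bound free of $\tau$:

$$
\|X^\top BY\|\le C\epsilon\,\|X\|\,\|Y\|\qquad\text{if }X^\top Z=0\text{ and }Y^\top Z'=0. \tag{10}
$$

### 3.2 Recovering a Block-Tridiagonal Matrix

Eliminating the blocks of $B$ from (9) one wave at a time would lose a power of $a$ at each step. A commutator limits the total loss to $a^{-2}$.

**Lemma 1.** *Let $Q\in\mathcal Q$ and $\delta(Q)\ge a$. If $B$ is symmetric and block tridiagonal, and $\|X^\top B\|\le\beta\|X\|$ whenever $X^\top Z=0$, then $\|B\|\le C\beta/a^2$.*

*Proof.* Fix $t<T$, and obtain $Z_*$ from $Z$ by setting blocks $t$ and $t+1$ to zero. Put

$$
X=E_t-Z_*(Z_*^\top Z_*)^{-1}Z_t^\top,\qquad
Y=E_{t+1}-Z_*(Z_*^\top Z_*)^{-1}Z_{t+1}^\top .
$$

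Then $X^\top Z=Y^\top Z=0$ and $\|X\|,\|Y\|\le C/a$. Their blocks at waves $(t,t+1)$ are $(I,0)$ and $(0,I)$, respectively.

Let $J$ project onto the first $t$ waves. Since $B$ is block tridiagonal,

$$
BJ-JB=E_{t+1}B_{t+1,t}E_t^\top-E_tB_{t,t+1}E_{t+1}^\top .
$$

For any $W$ with $W^\top Z=0$, it follows that

$$
\begin{aligned}
\|W_{t+1}^\top B_{t+1,t}\|&=\|W^\top(BJ-JB)X\|\\
&\le\|W^\top B\|\,\|X\|+\|W\|\,\|BX\|\le C\beta\|W\|/a .
\end{aligned}
$$

Using $Y$ in place of $X$ gives the same bound for $W_t^\top B_{t,t+1}$. Since $t$ was arbitrary,

$$
\|W_s^\top B_{st}\|\le C\beta\|W\|/a \tag{11}
$$

whenever $|s-t|=1$. Block $t$ of $W^\top B$ equals $\sum_{|s-t|\le1}W_s^\top B_{st}$ and has norm at most $\beta\|W\|$. Therefore (11) also holds for $s=t$.

For each $s$, the first paragraph supplies a $W$ with $W^\top Z=0$, $W_s=I$, and $\|W\|\le C/a$. Substituting it in (11) bounds every nonzero block of $B$ by $C\beta/a^2$. ∎

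### 3.3 Deletion Criterion and Number of Waves

**Theorem 1 (Identification and Stability).** *A parameter $\theta$ is globally identified if and only if $\delta(Q)>0$. If $\theta,\theta'$ both belong to $\Theta_\delta$, or both to $\Theta_\gamma$, and satisfy (8), then*

$$
\|Q'-Q\|\le C\sqrt m\,\epsilon,
$$

*where $m$ is the cost of that class.*

*Proof.* Suppose $\delta(Q)>0$ and $\Sigma'=\Sigma$. By (7), Lemma 1 applies with $\beta=0$ for suitable $\kappa$ and $a$. Thus $Q'=Q$, and then $\Omega'=\Omega$. If $\delta(Q)=0$, some $v\ne0$ satisfies $Z_sv=0$ outside one adjacent pair of waves. Then $H=vv^\top$ solves (3), so identification fails.

The stability assertion follows from four bounds.

*Deletion margin, any $T$.* Lemma 1 and (9) give $\|B\|\le C\sqrt\tau\,\epsilon/a^2$.

*Deletion margin, $T=3$.* Here $Z_3$ and $Z_1'$ have smallest singular values at least $a$. Block $(3,1)$ of (7) vanishes, so

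$$
\Omega'-\Omega=X^\top(\Sigma'-\Sigma)Y,\qquad X=QE_3Z_3^{-\top},\quad Y=Q'E_1(Z_1')^{-\top}.
$$

Fix $s,t$ and write $X=E_s+X_0$ and $Y=E_t+Y_0$. Since $E^\top X=E^\top Y=I$, we have $E^\top X_0=E^\top Y_0=0$. Consequently $\|\Sigma^{1/2}X_0\|$ and $\|\Sigma^{1/2}Y_0\|$ are at most $C/a$, while $\|\Sigma^{1/2}\|\le C\sqrt\tau$. Expand

$$
K'_{st}-K_{st}=E_s^\top(\Sigma'-\Sigma)E_t-X^\top(\Sigma'-\Sigma)Y.
$$

The term containing neither $X_0$ nor $Y_0$ cancels. Hence

$$
\|B\|\le\kappa^2\|K'-K\|\le C\epsilon\,(\sqrt\tau/a+1/a^2).
$$

*Wave margin, $T\ge4$.* Each wave $t$ has a nonadjacent wave $r$. For $|s-t|\le1$, put $X=E_s-E_rZ_r^{-\top}Z_s^\top$. Then $X^\top Z=0$, $\|X\|\le C/a$, and $X^\top BE_t=B_{st}$. Thus (9) gives $\|B\|\le C\sqrt\tau\,\epsilon/a$.

*Wave margin, $T\ge5$.* Put $A_{st}=Z_s^{-1}B_{st}(Z_t')^{-\top}$, and let $\approx$ denote equality up to an error of norm $O(\epsilon/a^2)$. Apply (10) with

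$$
X=E_sZ_s^{-\top}-E_1Z_1^{-\top},\qquad Y=E_t(Z_t')^{-\top}-E_1(Z_1')^{-\top}.
$$

This gives $A_{st}\approx\alpha_s-\phi_t$, where $\alpha_s=A_{s1}$ and $\phi_t=A_{11}-A_{1t}$. For nonadjacent waves $A_{st}=0$, so $\alpha_s\approx\phi_t$. In particular,

$$
\alpha_1\approx\phi_3\approx\alpha_5\approx\phi_1\approx\alpha_3\approx\phi_5 .
$$

Every wave is nonadjacent to wave 1 or wave 5. Hence all the $\alpha_s$ and $\phi_t$ agree to this accuracy, and every $A_{st}\approx0$. Multiplying by $Z_s$ and $Z_t'^\top$ gives $\|B\|\le C\epsilon/a^2$.

Since $\Theta_\gamma\subseteq\Theta_\delta$, the smallest applicable bound gives each entry of the table. ∎

The deletion margin measures the distance to nonidentification. Since $\|Z'-Z\|\le\sqrt T\,\|Q'-Q\|$, every unidentified $Q'$ is at distance at least $\delta(Q)/\sqrt T$ from $Q$. Conversely, take $t$ and a unit vector $v$ attaining $\delta(Q)$. For each $s\ne t,t+1$, subtract from $Q_{ss}$ a scaled reflection that maps $v$ to $Z_sv$. If $\delta(Q)<\lambda_{\min}(Q)$, the result is an admissible unidentified precision within distance $\delta(Q)$.

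## 4. Models That Are Difficult to Distinguish

By (6), we can change $U$ without changing the distribution of the contrasts. The precision remains block tridiagonal if $U_sU_t^\top$ is preserved for all nonadjacent waves. By (5), the remaining information is then divided by the trait variance. All models in this section have mean zero.

### 4.1 Large Trait Variance at a Fixed Model

**Theorem 2 (Three or Four Waves).** *Let $T\in\{3,4\}$, and suppose $I-F_{T-1}$ and $I-F_T$ are nonsingular at $Q$. There are $c,h_0>0$, depending only on $Q$, with the following property. For every $\tau\ge1$, every $\Omega\succeq\tau I$, and every entry $(j,l)$, there is a smooth admissible curve $\theta(h)$, $|h|\le h_0$, with $\theta(0)=(Q,\Omega)$, along which $(F_T)_{jl}$ changes by exactly $h$. For $h\ne0$, any test of $\theta(h)$ against $\theta(-h)$ whose error probabilities sum to at most $1/2$ requires $N\ge c\tau/h^2$.*

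*Proof.* Put $U=Z\Lambda^{-1/2}$, so that $Q=R+UU^\top$. For a symmetric matrix $A$, define

$$
U_t(h)=U_te^{hA}\quad(t\le T-2),\qquad U_t(h)=U_te^{-hA}\quad(t\ge T-1).
$$

When $T\le4$, every nonadjacent pair has one wave in each group. Thus $Q(h)=R+U(h)U(h)^\top$ is block tridiagonal, and it is positive definite for small $h$.

Let a dot denote differentiation at zero, and put $H=2\Lambda^{-1/2}A\Lambda^{-1/2}$. Then $\dot Q_{st}=-Z_sHZ_t^\top$ for $s,t\ge T-1$. By (1) and (2),

$$
\dot F_T=\Psi_TZ_TH(Z_{T-1}+F_T^\top Z_T)^\top=(I-F_T)H(I-F_{T-1})^\top\Psi_{T-1}^{-1}.
$$

Entry $(j,l)$ has the form $u^\top Hv$ with $u,v\ne0$, and it is positive for $H=uv^\top+vu^\top$. We can therefore reparameterize the curve so that this entry changes by exactly $h$.

Set $\Omega(h)=\Omega+\Lambda^{-1}-\Lambda(h)^{-1}$. Because $\Omega\succeq I$, this is positive definite on an interval depending only on $Q$. Both $R$ and $V$ are constant along the curve. Hence (5) gives $\mathrm{KL}(\theta(h),\theta(-h))\le C_Qh^2/\tau$. By Pinsker's inequality, the stated test requires $N\cdot\mathrm{KL}\ge1/2$. ∎

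The theorem applies at every stationary model, and the nearby alternatives are then identified. If the selected cross-lagged slope is zero at $h=0$, it has opposite signs in the two alternatives. These alternatives need not be stationary.

### 4.2 Two Univariate Examples

We next let the margin shrink. Let $L$ be the path Laplacian, defined by $x^\top Lx=\sum_{t<T}(x_{t+1}-x_t)^2$. For small $b\ge0$, put $z_t=b$ for $t\ne2$ and $z_2=1-(T-1)b$. The precision $Q^0=L+\operatorname{diag}(z)$ has $Z=z$ and $\Lambda=1$. For a vector $u=u(h)$ with $u(0)=z$, define

$$
Q^h=Q^0+uu^\top-zz^\top+\sum_{t\ge s+2}(u_su_t-z_sz_t)(e_s-e_t)(e_s-e_t)^\top. \tag{12}
$$

The sum cancels all entries at nonadjacent waves and annihilates $\mathbf 1_T$. By (6), this sum equals $R^h-R^0$, and $G^h=u/(\mathbf 1^\top u)$.

**Example A ($T=3$).** Take $u=(1+h)z$. The only nonadjacent product is $z_1z_3=b^2$, so

$$
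G^h=G^0,\qquad\|R^h-R^0\|_F=O(b^2|h|). \tag{13}
$$

**Example B ($T\ge3$).** Take $u_t=(1+h)z_t$ for $t\le2$ and $u_t=z_t/(1+h)$ for $t\ge3$. A nonadjacent product changes only when both indices are at least 3, which requires $T\ge5$. For $t\ne2$, the entry $G_t^h$ is $b$ times a smooth function of $(b,h)$, and the entries of $G^h$ sum to one. Thus

$$
\|G^h-G^0\|_F=O(b|h|),\qquad
\|R^h-R^0\|_F=\begin{cases}0,&T\le4,\\O(b^2|h|),&T\ge5.\end{cases} \tag{14}
$$

In both examples $Z^h=u(\mathbf 1^\top u)$, so $\gamma(Q^h)\ge b/2$ for small $b$ and $h$. At $b=0$, the precision is $L+(1+h)^2e_2e_2^\top\succ0$. The second state then has variance $(1+h)^{-2}$, and the first state equals the second plus independent noise of variance one. Therefore

$$
F_2^h=\frac1{1+(1+h)^2}\qquad\text{at }b=0. \tag{15}
$$

### 4.3 A Bivariate Example in Which the Costs Multiply

Example A changes the contrasts by order $b^2|h|$, however large the trait variance is. With a fourth wave, a second variable can cancel this change exactly.

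**Example C ($T\ge4$).** Set

$$
Z_1=\begin{pmatrix}b^2&b\\b&1\end{pmatrix},\quad
Z_2=\begin{pmatrix}2-b-b^2&-b\\-b&0\end{pmatrix},\quad
Z_3=\begin{pmatrix}b&0\\0&0\end{pmatrix},\quad
Z_4=\begin{pmatrix}0&0\\0&1\end{pmatrix},
$$

and $Z_t=0$ for $t>4$. These are the block row sums of

$$
Q^0=L\otimes I_2+\operatorname{blockdiag}(Z_1,\dots,Z_T),
$$

and $\Lambda=2I_2$. Let $x$ and $u$ be the first and second columns of $Z$. Let $v\in\mathbb R^{2T}$ have block $v_3=(1,0)^\top$ and all other blocks zero. Note that $x_1=bu_1$ and $x_3=bv_3$. Define

$$
U^h=2^{-1/2}\bigl[\sqrt{1+h}\;x,\ \ u-hb^2v\bigr],\qquad Q^h=R^0+U^h(U^h)^\top .
$$

Expanding gives

$$
Q^h-Q^0=\tfrac12\bigl\{hxx^\top-hb^2(uv^\top+vu^\top)+h^2b^4vv^\top\bigr\}.
$$

The vectors $x$, $u$, and $v$ are supported on waves $\{1,2,3\}$, $\{1,2,4\}$, and $\{3\}$, respectively. The only nonadjacent pair that could be affected is therefore $(1,3)$. Its block is $\frac h2(x_1x_3^\top-b^2u_1v_3^\top)=0$, so $Q^h$ is block tridiagonal.

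In (6), rescaling a column of $U$ leaves $G$ unchanged. The factor $\sqrt{1+h}$ thus disappears from $G^h$, and

$$
R^h=R^0,\qquad\|G^h-G^0\|_F=O(b^2|h|). \tag{16}
$$

We check the deletion margin at $h=0$ by listing two surviving rows of $Z$:

1. Deleting waves 1 and 2 leaves $(b,0)$ and $(0,1)$.
2. Deleting waves 2 and 3 leaves $(b,1)$ and $(0,1)$.
3. Deleting any later pair leaves $(b,1)$ and $(2-b-b^2,-b)$.

For small $b$, each resulting $2\times2$ matrix has bounded entries and determinant at least $b$ in absolute value. Its smallest singular value is therefore at least $cb$. For small $h$, we have $Z^h=G^h\Lambda^h$ with $G^h=Z/2+O(b^2)$ and $\Lambda^h\succeq I$. Hence $\delta(Q^h)\ge cb$ as well.

At $b=0$, the two variables are independent. Their precisions are $L+2(1+h)e_2e_2^\top$ and $L+e_1e_1^\top+e_4e_4^\top$, both positive definite. As in (15),

$$
(F_2^h)_{11}=\frac1{3+2h}\qquad\text{at }b=0. \tag{17}
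$$

### 4.4 Separation and Divergence

**Lemma 2.** *There are $\kappa_0,h_0>0$, depending only on $T$, such that the following holds for $\kappa\ge\kappa_0$. For either class, all $0<a\le1\le\tau$, and $0<h\le h_0$, there is $r\in\{1,2\}$ such that the class with $r$ variables contains parameters $\theta^0,\theta^h$ satisfying*

$$
\|F_2^h-F_2^0\|\ge ch,\qquad\mathrm{KL}(\theta^h,\theta^0)\le Ch^2/m.
$$

*Proof.* Each example is smooth near $(b,h)=(0,0)$ and positive definite there. By (15) and (17), the derivative of $F_2^h$ in $h$ is nonzero at that point. Hence there are $b_0,h_0,c_0\in(0,1]$, depending only on $T$, for which the following holds on $[0,b_0]\times[0,h_0]$. The eigenvalues of $Q^h$ lie in $[c_0,1/c_0]$, the relevant margin is at least $c_0b$, and $\|F_2^h-F_2^0\|\ge c_0h$.

Take $b=b_0a$ and multiply both precisions by $1/(c_0b_0)$. This preserves $F_2$ and $G$ and multiplies $R$ by a constant. The margins are now at least $a$, and the eigenvalues lie in $[1,\kappa_0]$ with $\kappa_0=1/(c_0^2b_0)$.

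In each model, set $\Omega=\tau I-\Lambda^{-1}$. Since $\Lambda\succeq TI$, we have $0\prec\Omega\preceq\tau I$ and $V=\tau I$. Substituting (13), (14), and (16) in (5) gives

$$
\mathrm{KL}(\theta^h,\theta^0)\le Ch^2\times
\begin{cases}
a^4,&\text{Example A},\ T=3,\\
a^2/\tau,&\text{Example B},\ T\le4,\\
a^2/\tau+a^4,&\text{Example B},\ T\ge5,\\
a^4/\tau,&\text{Example C},\ T\ge4.
\end{cases}
$$

For $T=3$, use whichever of A and B has the smaller bound. For $T\ge4$, use B for $\Theta_\gamma$ and C for $\Theta_\delta$. ∎

## 5. Estimation

### 5.1 A Minimum-Distance Estimator

Let $\Theta$ be either class, and let $S$ be the unbiased sample covariance of $N\ge2$ trajectories. Put

$$
\rho(\theta')=\|(\Sigma')^{-1/2}S(\Sigma')^{-1/2}-I\|.
$$

Fix a dense sequence in $\Theta$, and let $\widehat\theta$ be its first element with $\rho\le\inf_\Theta\rho+1/N$. This defines a measurable estimator.

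At the true parameter, put $e=\rho(\theta)+1/N$. If $e\le1/5$, then

$$
\frac{1-e}{1+e}\,\Sigma\preceq\widehat\Sigma\preceq\frac{1+e}{1-e}\,\Sigma,
$$

so Theorem 1 applies with $\epsilon=5e/2$. For every value of $e$, we also have $\|\widehat Q-Q\|\le\kappa$. Since $m\ge1$ and $F_t$ is Lipschitz on $\mathcal Q$,

$$
\max_t\|\widehat F_t-F_t\|\le C\min\{1,\sqrt m\,e\}. \tag{18}
$$

### 5.2 The Minimax Risk

**Theorem 3 (Minimax Risk of the RI-CLPM).** *Fix $T\ge3$ and $\kappa\ge\kappa_0(T)$. For all $p\ge2$, $N\ge2$, and $0<a\le1\le\tau$, and for $\Theta\in\{\Theta_\delta,\Theta_\gamma\}$ with cost $m$,*

$$
\boxed{\;c\min\Bigl\{1,\sqrt{\frac{pm}{N}}\Bigr\}\le
\inf_{\widehat F}\ \sup_{\mu,\ \theta\in\Theta}\mathbb E\max_{2\le t\le T}\|\widehat F_t-F_t\|
\le C\min\Bigl\{1,\sqrt{\frac{pm}{N}}\Bigr\}.\;}
$$

*The infimum is over all estimators, and $c,C$ depend only on $T$ and $\kappa$. The upper bound holds for every $\kappa\ge1$.*

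*Proof.* *Upper bound.* The matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is distributed as the second-moment matrix of $n=N-1$ standard Gaussian vectors in dimension $d=pT$. Its expected spectral distance from $I$ is at most an absolute constant times $\sqrt{d/n}+d/n$ (Vershynin, 2018, Theorem 4.7.1). For $N\ge p$, this gives $\mathbb Ee\le C\sqrt{p/N}$, and (18) proves the claim. For $N<p$, use the constant bound in (18).

*Lower bound.* We use the following consequence of Tsybakov (2009, Theorems 2.2 and 2.5). Suppose distributions $P_0,\dots,P_M$, with $M\ge1$, have targets at pairwise distances at least $s$, and $\mathrm{KL}(P_j,P_0)\le\frac1{20}\log(M+1)$ for all $j$. Then every estimator has worst-case expected error at least an absolute constant times $s$.

Take the pair from Lemma 2 and put $k=\lfloor p/r\rfloor$. For $\xi\in\mathbb R^k$ equal to zero or a unit vector, define

$$
Q[\xi]=Q^0\otimes(I_k-\xi\xi^\top)+Q^h\otimes\xi\xi^\top,
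$$

and define $\Omega[\xi]$ in the same way. If $p>rk$, append one independent variable with within-person precision $I_T$ and trait variance one.

The model $\theta[0]$ consists of $k$ independent copies of $\theta^0$, together with any appended variable. For unit $\xi$, an orthogonal change of variables, common to all waves, preserves $\theta[0]$ and shows that $\theta[\xi]$ replaces exactly one copy by $\theta^h$. Eigenvalues and margins are invariant under this change. Thus all these models belong to $\Theta$, and

$$
\begin{gathered}
\mathrm{KL}(\theta[\xi],\theta[0])\le Ch^2/m,\\
\|F_2[\xi]-F_2[\xi']\|=\|F_2^h-F_2^0\|\,\|\xi\xi^\top-\xi'\xi'^\top\|.
\end{gathered}
$$

By a volume comparison, the unit ball of $\mathbb R^{k-1}$ contains $M\ge2^{k-1}$ points $\zeta$ at pairwise distances at least $1/2$. Normalize the vectors $(1,\zeta)$ to obtain unit vectors $\xi$. The distance $\|\xi\xi^\top-\xi'\xi'^\top\|$ is the sine of the angle between them, which is at least $\|\zeta-\zeta'\|/2\ge1/4$. Together with $\xi=0$, they give $M+1$ models whose transitions are separated by at least $ch$.

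Choose $h=c_1\min\{1,\sqrt{km/N}\}$. Each divergence for $N$ trajectories is at most $Cc_1^2k$. Since $\log(M+1)\ge(k/2)\log2$, the cited bound applies for a sufficiently small $c_1\le h_0$. Finally, $k\ge p/3$. ∎

The cost of $\Theta_\delta$ is larger for four waves than for three because a fourth wave identifies additional, harder models. In Example C, the block $Z_1$ is singular and is unchanged when later waves are dropped, so the first three waves alone do not identify the model.

For $\Theta_\gamma$, the cost never exceeds $a^{-4}$ once $T\ge5$, whereas it grows linearly in large $\tau$ for $T\le4$. Five is therefore the least number of waves that permits consistent estimation on this class uniformly in the trait variance.

### 5.3 Connection to Published Results

The deletion criterion resembles the row-deletion condition of Anderson and Rubin (1956) for factor analysis. The three-wave term $a^{-4}$ parallels the observation of Cox (2024) that a one-factor model is weakly identified when all but one of its loadings have order $N^{-1/4}$. Our five-wave argument is a quantitative block version of the odd-cycle argument for single-factor models (Stanghellini, 1997). Five periods also appear in the nonparametric identification result of Hu and Shum (2012). The commutator in Lemma 1 is a block form of the discrete Green identity for Jacobi matrices (Teschl, 2000).

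Factorizations into averages and contrasts are standard for dynamic panels (Alvarez & Arellano, 2022). Large individual effects are known to weaken moment estimators (Blundell & Bond, 1998). For time-invariant panel vector autoregressions, Binder et al. (2005) show that likelihood estimators can avoid this loss. Theorem 2 shows that, with wave-specific parameters and at most four waves, no estimator can avoid it.

## 6. Conclusion

We have turned the rank condition for the RI-CLPM into finite-sample bounds that cannot be improved on our parameter classes, except by constants. The deletion margin decides identification and measures the distance to its failure. With four or more waves, a margin of $a$ and a trait variance bound of $\tau$ require of order $p\tau a^{-4}$ individuals in the worst case. If every wave has margin $a$, five waves reduce the requirement to at most order $pa^{-4}$, whatever the trait variance.

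Our constants depend on the number of waves and the eigenvalue range, so the bounds do not replace a power calculation for a particular study. The estimator uses knowledge of the parameter class, and we make no claim about its computational cost. Equality constraints across waves define smaller models, to which the lower bounds need not apply.
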